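\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}

\title{The Optimal Prior-Free Welfare Guarantee\\ for Autobidding with User Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much welfare, net of user costs, a seller can guarantee when it knows nothing about the values of its bidders. The bidders maximize value subject to an expected return-on-investment constraint, and allocations may be fractional. The benchmark is the optimal welfare after all values are multiplied by $1-\eps$. For every $0<\eps\le0.217$, we determine the best fraction of this benchmark that any mechanism can guarantee in pure equilibrium. It is an explicit number $\gamma(\eps)=(1+o(1))/\ln(1/\eps)$; for example, $\gamma(0.01)\approx0.345$. Mechanisms that run each auction separately guarantee at most $\eps/(1-\eps)$. Our optimal mechanism lets each bidder choose its own cost multiplier, and gives more access to bidders who choose larger ones. It works for any number of bidders, with linear costs and with convex ad-fatigue costs. The matching impossibility needs only one bidder and two auctions. Against the undiscounted optimum, the mechanism has a price of anarchy of at least $0.61$ for quadratic fatigue costs, and is asymptotically optimal for fatigue costs of degree $p$ as $p\downarrow1$.
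\end{abstract}

\section{Introduction}

Many online advertisers no longer bid for themselves. They state a target return on investment (ROI), and an automated agent buys as much value as the target allows. Such a \emph{value maximizer} has no use for money it saves. Whatever it gains in a cheap auction, it spends in auctions that are not worth their price. When ads are costless to show, this does limited harm, and the second-price auction keeps half of the optimal welfare \citep{ABM19}.

\paragraph{User Costs.}
Ads also impose costs on the users who see them, so this extra spending can destroy welfare. \citet{DMMZZ23} showed that with user costs, the price of anarchy (PoA) of the VCG auction is $0$, and that it stays $0$ if all costs are scaled by a common multiplier. They recovered $1/2$ of the optimal welfare with one cost multiplier per auction, and $1/4$ with one per bidder.

\paragraph{Challenges from Unknown Values.}
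Those multipliers are computed from the values in the optimal allocation. As the authors point out, a real system may not have this information. Reading it off the bids changes the game, since a bidder can then manipulate its own multiplier. This leaves the underlying design question open: \emph{what can a seller guarantee if it knows the user costs and nothing else?}

\paragraph{Our Results.}
Let $\opt_\eps$ be the optimal welfare when all values are multiplied by $1-\eps$. Define $a(\eps)\in(0,1)$ and $\gamma(\eps)$ by
\begin{equation}\label{eq:gamma}
H(t)=\ln\frac{t}{1-t}-\frac1t,\qquad H(a(\eps))=-H(1-\eps),\qquad \gamma(\eps)=\frac{a(\eps)}{1-\eps}.
\end{equation}
Let $\eps_0\approx0.2178$ be the solution of $\gamma(\eps_0)=1$. Throughout, allocations may be fractional and ROI constraints hold in expectation. Our main result is the following.
\begin{quote}
\emph{For every $\eps\in(0,\eps_0]$, the largest fraction of $\opt_\eps$ that a mechanism without value information can guarantee in pure equilibrium, over all instances, is exactly $\gamma(\eps)$.}
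\end{quote}
For $\eps=0.1$, $0.01$ and $0.001$, this fraction is about $0.695$, $0.345$ and $0.217$.

The mechanism that attains it has a pure equilibrium on every instance, with any number of bidders (Theorem~\ref{thm:main}). In addition to linear costs, it handles costs that are convex in each user's total exposure to ads. The impossibility holds with one bidder and linear costs. It covers arbitrary message spaces, randomization and coupling across auctions (Theorem~\ref{thm:lower}). In contrast, mechanisms that run each auction separately guarantee at most $\eps/(1-\eps)$, which is exponentially worse (Theorem~\ref{thm:separate}).

Some weakening of the benchmark is necessary, and discounting is a canonical choice. With one bidder and linear costs, every attainable guarantee that sums a nonnegative, continuous, convex and homogeneous function of value and cost over the auctions is implied by one of ours (Corollary~\ref{cor:frontier}). We also obtain bounds against the undiscounted optimum (Corollary~\ref{cor:poa}):
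\begin{itemize}
\item On instances where the optimal welfare is at least a fraction $\mu$ of the value of the optimal allocation, the best PoA is $(1+o(1))/\ln(1/\mu)$ as $\mu\downarrow0$.
\item For fatigue costs of degree $p>1$, the PoA is a positive constant with no assumption on the values. It is at least $0.61$ for $p=2$. The best PoA is $(1+o(1))/\ln\frac1{p-1}$ as $p\downarrow1$.
\end{itemize}

The optimal mechanism uses a first-price auction with resale, and we analyze it under complete information. For linear costs, we show that ordinary first-price auctions can be used instead. The guarantee becomes $1-e^{-\gamma(\eps)}$, which is still asymptotically optimal, and it holds with random bids and correlated private values (Theorem~\ref{thm:fpa}).

Neither mechanism is quasilinear truthful. Both require each bidder to choose one multiplier, deterministically, for its whole campaign. Theorem~\ref{thm:separate} shows that some restriction on campaign-wide randomization is necessary.

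\subsection{Related Work}

The closest work is \citet{DMMZZ23}, whose model we use and extend. \citet{AS07} studied user costs with quasilinear bidders. Without user costs, \citet{ABM19}, \citet{Mehta22} and \citet{LMP22} study the PoA of prior-free auctions for value maximizers. Their impossibility results concern auctions run query by query. \citet{DMMZ21} and \citet{BDMMZ21} improve welfare using signals about the values. \citet{LXZ23} design truthful mechanisms for value maximizers with private values, and \citet{LSW26} do so with public values and private constraints. These works on value maximizers, apart from \citet{DMMZZ23}, do not subtract user costs from the objective.

Several of our ingredients are classical. A random posted price earns a $1/(1+\ln h)$ fraction of a quasilinear buyer's unknown value in $[1,h]$, and this is optimal; see \citet{Hartline26}. Our access schedule plays the role of that price distribution, although random prices alone do not work here. \citet{BHM23} prove profit guarantees for markups with quasilinear buyers and convex costs. Limiting a bidder's participation is a standard tool for managing budgets \citep{BKMM17}. Games whose equilibria are competitive allocations go back to \citet{Hurwicz79}, \citet{Schmeidler80} and \citet{Dubey82}. We use the price player of \citet{AD54}, and the device of \citet{McKenzie59} for making a convex technology homogeneous by adding a good. The random deviation in Theorem~\ref{thm:fpa} is the one used in smoothness proofs for first-price auctions \citep{ST13}.

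\section{Preliminaries}

\paragraph{Auctions and user costs.}
There are $n$ bidders, indexed by $i$, and $m$ auctions, indexed by $j$. Bidder $i$ has a private value $v_{i,j}\ge0$ in auction $j$. An allocation consists of shares $x_{i,j}\ge0$ with $\sum_i x_{i,j}\le1$. Its value is $V(x)=\sum_{i,j}v_{i,j}x_{i,j}$, and its user cost is
\[
C(x)=\sum_{i,j}c_{i,j}x_{i,j}+\sum_{k\in U}f_k\Big(\sum_{i,j}e_{i,j,k}\,x_{i,j}\Big).
\]
Here $U$ is a finite set of users and $c_{i,j},e_{i,j,k}\ge0$. Each \emph{fatigue function} $f_k:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $f_k(0)=0$. Infinite values express hard limits on exposure. The function $C$ is public.

Costs are \emph{linear} if $U=\emptyset$. This is the cost model of \citet{DMMZZ23}, and shares can then be read as winning probabilities. With fatigue, an auction stands for a divisible stream of impressions. The welfare of $x$ is $V(x)-C(x)$. We write $t^+=\max\{t,0\}$ and
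\[
\opt_\eps=\max_x\big((1-\eps)V(x)-C(x)\big),\qquad \opt=\opt_0 .
\]

\paragraph{Prior-free mechanisms and value maximizers.}
A mechanism gives each bidder a set of messages, and maps the messages to a possibly random allocation and payments. It may depend on $n$, $m$, $C$ and $\eps$, but not on the values. A message is \emph{feasible} for a bidder, given the other messages, if its expected payment is at most its expected value. As in \citet{Mehta22} and \citet{LMP22}, the expectation is over all of the mechanism's randomness. Bidders are not restricted to uniform bidding.

\paragraph{Equilibria and guarantees.}
In an \emph{equilibrium}, each bidder sends a feasible message of maximum expected value. Equilibria are pure except in Section~\ref{sec:fpa}. A mechanism \emph{guarantees} $\rho\cdot\opt_\eps$ on a class of instances if every instance has an equilibrium, and every equilibrium has expected welfare at least $\rho\cdot\opt_\eps$. The PoA is the largest such $\rho$ for $\eps=0$. Our impossibility proofs use only that each instance has \emph{some} equilibrium with this welfare.

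\paragraph{The two-auction market.}
This market has one bidder and linear costs. The \emph{free} auction has cost $0$ and value $w$. The \emph{costly} auction has cost $1$ and value $v$. We call $(w,v)$ the bidder's type. Any mechanism amounts to a menu of options $(y,C,P)$, listing the expected share of the free auction, the expected share of the costly auction, and the expected payment. The bidder maximizes $wy+vC$ subject to $P\le wy+vC$. The welfare is $wy+vC-C$.

\section{Challenges Posed by Unknown Values}

To serve a bidder whose value barely exceeds the user cost, the seller must offer some impressions at a small markup. Now consider a different bidder, who has a large value in a free auction and tiny values elsewhere. It spends all of its surplus on the impressions with the small markup, and nearly all of that surplus turns into user cost. Drawing the markup at random in each auction does not help, because the bidder can bid so as to win only when the markup is small.

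This argument is quite general. Call a one-bidder mechanism \emph{separate} if the bidder sends one message to each auction, and its share and payment there are a fixed function of that message and that auction's cost. First-price and second-price auctions with fixed or random global cost multipliers are separate.

\begin{theorem}\label{thm:separate}
Let $\eps\in(0,1)$, and suppose a mechanism guarantees $\rho\cdot\opt_\eps$ on all one-bidder instances with linear costs. If (a) the mechanism is separate, or (b) its menu in the two-auction market is convex, then $\rho\le\eps/(1-\eps)$.
\end{theorem}

\begin{proof}
Assume $\rho>0$. Fix $\mu\in(\eps,1)$, $v\in(0,1)$ and $0<\eta<\rho(1-\eps)/2$. A bidder whose only positive value is $1/(1-\mu)$, in an auction of cost $1$, must generate positive welfare. So there is a \emph{cheap option}, which gives a share $t>0$ of that auction for a payment of at most $t/(1-\mu)$.

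We construct an instance with value $w>0$ in one free auction and value $v$ in some auctions of cost $1$, so that $\opt_\eps=(1-\eps)w$. We also find $\bar y\in(2\eta,1]$ such that:
\begin{enumerate}
\item[(i)] some option has free share at least $\bar y-\eta$, total costly share at least $(1-\mu)(\bar y-2\eta)w$, and payment at most $(\bar y-\eta)w$;
\item[(ii)] a best response that meets the guarantee has free share at most $\bar y+\eta$.
\end{enumerate}

In case (a), let $\bar y\ge\rho(1-\eps)$ be the supremum of the shares available in a free auction. Fix a message with share at least $\bar y-\eta$, and let $P_0$ be its payment. Take $N$ costly auctions, and define $w$ by $Nt=(1-\mu)(\bar y-2\eta)w$. For large $N$ we have $P_0\le\eta w$. Using the cheap option in every costly auction gives (i), and (ii) is immediate.

In case (b), use the two-auction market. Let $Y(P)$ be the supremum of the free shares of options with payment at most $P$. A best response that meets the guarantee has $y\ge\rho(1-\eps)$ and $(1-v)C\le w$. Its value, and hence its payment, is therefore at most $w/(1-v)$. This holds for every $w>0$, so $\bar y=\lim_{P\downarrow0}Y(P)$ is at least $\rho(1-\eps)$, and (ii) holds for small $w$. Take $w$ small enough that also $\lambda=(1-\mu)(\bar y-2\eta)w/t\le\eta/2$. Put weight $\lambda$ on the cheap option, and the remaining weight on an option with payment at most $\eta w$ and free share at least $\bar y-\eta/2$. This gives (i).

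In both cases the option in (i) is feasible. Let the best response in (ii) have free share $y$ and total costly share $C$. Comparing their values gives $C/w\ge(1-\mu)(\bar y-2\eta)-2\eta/v$. Hence
\[
\rho(1-\eps)\le y-(1-v)\frac Cw\le1-(1-v)(1-\mu)+3\eta+\frac{2\eta}{v}.
\]
Let $\eta\to0$, then $v\to0$ and $\mu\to\eps$.
\end{proof}

Case (b) applies to any mechanism if the bidder may gamble over entire campaigns and meet its ROI target only on average over the gamble. To do better, a mechanism must ask for a deterministic choice that links the auctions.

\section{Our Mechanisms}

We present two mechanisms. In both, the choice that links the auctions is a single number.

\subsection{Self-Selected Cost Multipliers}

Fix $\eps\in(0,1)$, and write $a=a(\eps)$ and $\gamma=\gamma(\eps)$. Each bidder chooses a \emph{tier} $r\in[\eps,a]$. All of its charges are multiplied by $1/(1-r)$, and it has access to a fraction $q(r)$ of every auction, including the free ones. A bidder with thin margins can afford only a low tier. A bidder with a large surplus prefers a high tier, and then hands much of that surplus to the seller instead of spending it on user costs.

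\paragraph{The access schedule.}
The function $H$ in \eqref{eq:gamma} is an increasing bijection from $(0,1)$ to $\mathbb R$, and
\begin{equation}\label{eq:H}
H'(t)=\frac1{t^2(1-t)},\qquad H(t)+H(1-t)=-\frac1{t(1-t)}.
\end{equation}
So $a(\eps)$ is continuous and increasing, and $a(\eps)>\eps$. Also, $\gamma\le1$ exactly when $H(1-\eps)\ge0$, that is, when $\eps\le\eps_0$. As $\eps\to0$ we have $a\to0$ and $1/a+\ln(1/a)=\ln(1/\eps)+O(1)$. Thus $a$ and $\gamma$ are both $(1+o(1))/\ln(1/\eps)$. For $r\in(0,1]$, define
\[
q(r)=a\int_\eps^r\big(H(a)-H(t)\big)^+\,dt .
\]

\begin{lemma}\label{lem:q}
The function $q$ is concave, nondecreasing and continuously differentiable. It satisfies $q(\eps)=0$, $q(r)=1$ for $r\ge a$, and
\begin{equation}\label{eq:ode}
q(r)+(1-r)\,q'(r)=\frac ar\qquad\text{for }0<r\le a .
\end{equation}
\end{lemma}

\begin{proof}
The integrand is continuous, nonnegative and nonincreasing. By \eqref{eq:gamma} and \eqref{eq:H}, $q'(\eps)=a/(\eps(1-\eps))$, so \eqref{eq:ode} holds at $r=\eps$. On $(0,a)$, both sides of \eqref{eq:ode} have derivative $-a/r^2$. Finally, $q'(a)=0$, so \eqref{eq:ode} gives $q(a)=1$.
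\end{proof}

\paragraph{The choice of a single bidder.}
Let $K\subseteq\mathbb R_{\ge0}^2$ be the set of pairs (value, charge) that a bidder could obtain with full access and no multiplier. With tiers, it solves
\begin{equation}\label{eq:choice}
\max\ V\quad\text{subject to}\quad r\in[\eps,a],\qquad (V,L)\in q(r)\cdot K,\qquad L\le(1-r)V .
\end{equation}
The part $V-L$ of its value is at least $rV$. The next lemma shows that the bidder's own choice makes this large.

\begin{lemma}\label{lem:key}
Suppose $K$ is convex and $(r,V,L)$ solves \eqref{eq:choice}. Then for every $(u^*,\ell^*)\in K$,
\[
rV\ge\gamma\cdot\big((1-\eps)u^*-\ell^*\big).
\]
\end{lemma}

\begin{proof}
We may assume the right side is positive, so that $r^*=1-\ell^*/u^*\in(\eps,1]$. Tier $\min\{r^*,a\}$ then allows the value $q(r^*)u^*>0$. So $V>0$, and $(V,L)=q(r)(u,\ell)$ for some $(u,\ell)\in K$ with $u>0$ and $\ell\le(1-r)u$.

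For $s\in[0,1]$, let $(u_s,\ell_s)=(1-s)(u,\ell)+s(u^*,\ell^*)\in K$, and define $r_s$ by
\[
r_su_s=(1-s)\,ru+s\,r^*u^* .
\]
Then $r_s\in[\eps,1]$ and $\ell_s\le(1-r_s)u_s$. So tier $\min\{r_s,a\}$ allows the value $q(r_s)u_s$. By optimality, the derivative of this value at $s=0$ is nonpositive:
\[
q'(r)(r^*-r)\,u^*+q(r)(u^*-u)\le0 .
\]
In other words, $V\ge T(r^*)u^*$, where $T(t)=q(r)+q'(r)(t-r)$ is the tangent to $q$ at $r$. Concavity gives $T(\eps)\ge q(\eps)=0$, and \eqref{eq:ode} gives $T(1)=a/r$. Since $T$ is affine,
\[
rV\ge r\,T(r^*)\,u^*\ge a\cdot\frac{r^*-\eps}{1-\eps}\cdot u^*=\gamma\cdot\big((1-\eps)u^*-\ell^*\big).\qedhere
\]
\end{proof}

\subsection{Tiered Auctions with Resale}\label{sec:resale}

We now extend this bound to many bidders without any loss. Two issues arise. A bidder in a low tier might block its competitors while paying for very little, and fatigue costs must be divided among the bidders. For the first, we make the highest bidder responsible for the whole supply. For the second, we sell shares of each user's tolerance for ads.

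\paragraph{Goods and cost bills.}
A \emph{good} $g$ is either an auction or a user. We set $v_{i,k}=0$ for each user $k$. For $y\ge0$, let $F_k(y,z)=zf_k(y/z)$ if $z>0$, and $F_k(y,0)=\lim_{z\downarrow0}zf_k(y/z)$. This is the closed perspective of $f_k$. It is convex, lower semicontinuous and positively homogeneous \citep[Section~8]{Rockafellar70}. The \emph{cost bill} of bidder $i$ for a vector $z_i$ of shares of the goods is
\[
G_i(z_i)=\sum_jc_{i,j}z_{i,j}+\sum_{k\in U}F_k\Big(\sum_je_{i,j,k}\,z_{i,j},\ z_{i,k}\Big).
\]
It has the same three properties, and $G_i(0)=0$. With linear costs, it is just the user cost that $i$ causes.

\paragraph{The mechanism.}
Each bidder $i$ submits a tier $r_i\in[\eps,a]$. For each good $g$, it also submits a bid $b_{i,g}\ge0$ and a request $d_{i,g}\in[0,q(r_i)]$.
\begin{enumerate}
\item The price of $g$ is $\pi_g=\max_ib_{i,g}$. Bidders are served in decreasing order of bids, with ties broken by index. Each receives a share $z_{i,g}$, the smaller of its request and the remaining supply. The initial supply is $1$.
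\item Each bidder is charged $\pi_gz_{i,g}$. The first bidder in the order is also charged $\pi_g$ per unit of unsold supply.
\item Let $\bar z_i=z_i$ if $G_i(z_i)<\infty$, and $\bar z_i=0$ otherwise. The allocation is $x_{i,j}=\bar z_{i,j}$.
\item Let $L_i$ be $G_i(\bar z_i)$ plus all of $i$'s charges from step 2. Bidder $i$ pays $L_i/(1-r_i)$.
\end{enumerate}
In effect, the highest bidder buys the good and resells what it does not use at the same price. A request is therefore an order at the winning price, which may exceed the requester's bid. A bidder can always pay nothing by bidding and requesting $0$.

\paragraph{Analysis of the mechanism.}
The next theorem is the positive half of our main result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,\eps_0]$. On every instance, the tiered auction with resale has an equilibrium, and every equilibrium has welfare at least $\gamma(\eps)\cdot\opt_\eps$. With one bidder, this holds for every $\eps\in(0,1)$.
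\end{theorem}

The proof uses three lemmas. The first says that the bills cover the user cost, and that they can do so exactly.

\begin{lemma}\label{lem:bills}
Let $x$ be an allocation. If nonnegative shares $z$ satisfy $z_{i,j}=x_{i,j}$ for all auctions and $\sum_iz_{i,k}\le1$ for all users, then $C(x)\le\sum_iG_i(z_i)$. Equality holds for some such $z$.
\end{lemma}

\begin{proof}
Fix a user $k$, and let $y_i=\sum_je_{i,j,k}x_{i,j}$. The function $F_k$ is subadditive and $F_k(0,\cdot)=0$. So $f_k(\sum_iy_i)=F_k(\sum_iy_i,1)\le\sum_iF_k(y_i,z_{i,k})$. Equality holds for $z_{i,k}=y_i/\sum_{i'}y_{i'}$, or for $z_{i,k}=0$ if all $y_i$ vanish.
\end{proof}

Next, we compare each bidder with one who takes prices as given. For $\pi\ge0$, let $M_i(\pi)$ be the optimal value of the program
\[
\mathcal P_i(\pi):\qquad\max\ v_i\cdot z\quad\text{subject to}\quad r\in[\eps,a],\quad0\le z_g\le q(r)\ \ \forall g,\quad G_i(z)+\pi\cdot z\le(1-r)\,v_i\cdot z .
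\]
By homogeneity, this is \eqref{eq:choice} for the convex set
\[
K=\{(v_i\cdot z,\ell):\ 0\le z_g\le1\ \ \forall g,\quad G_i(z)+\pi\cdot z\le\ell<\infty\}.
\]

\begin{lemma}\label{lem:continuity}
The function $M_i$ is continuous. The set of solutions $(r,z)$ of $\mathcal P_i(\pi)$ is nonempty and convex, and has a closed graph in $\pi$.
\end{lemma}

\begin{proof}
The constraints are closed in $(\pi,r,z)$, the pairs $(r,z)$ lie in a fixed compact set, and $z=0$ is feasible. So solutions exist and $M_i$ is upper semicontinuous.

Lower semicontinuity is clear where $M_i(\pi)=0$. Otherwise, a solution $(r,z)$ has $r>\eps$. For $r'\in(\eps,r)$, the pair $(r',z\,q(r')/q(r))$ is feasible and satisfies the last constraint strictly. It is therefore feasible at all nearby prices, and its value tends to $M_i(\pi)$ as $r'\uparrow r$. So $M_i$ is continuous, which also implies that the graph is closed.

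Finally, the solutions are the pairs with $r\in[\eps,a]$, $0\le z_g\le q(r)$, $v_i\cdot z=M_i(\pi)$ and $G_i(z)+\pi\cdot z\le(1-r)M_i(\pi)$. These conditions are convex because $q$ is concave.
\end{proof}

\begin{lemma}\label{lem:pricetaking}
In an equilibrium with prices $\pi$, the pair $(r_i,\bar z_i)$ solves $\mathcal P_i(\pi)$ for every bidder $i$.
\end{lemma}

\begin{proof}
The ROI constraint gives $G_i(\bar z_i)+\pi\cdot\bar z_i\le L_i\le(1-r_i)\,v_i\cdot\bar z_i$, so the pair is feasible.

Let $\eta>0$, and let $(r,z)$ solve $\mathcal P_i(\pi+\eta\mathbf 1)$. Suppose $i$ deviates to tier $r$ and requests $z$, with the following bid for each good $g$.
\begin{itemize}
\item If $z_g+\sum_{i'\ne i}d_{i',g}\le1$, it bids $0$. Its request is met at a price of at most $\pi_g$. If it is first in the order, then the price is $0$.
\item Otherwise, it bids $\pi_g+\eta$. It is served first, and no supply is unsold.
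\end{itemize}
In both cases it receives $z_g$ and is charged at most $(\pi_g+\eta)z_g$. The deviation is thus feasible, so $v_i\cdot\bar z_i\ge M_i(\pi+\eta\mathbf 1)$. Let $\eta\to0$ and apply Lemma~\ref{lem:continuity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the welfare. Fix an equilibrium with allocation $x$ and prices $\pi$. Let $V_i=v_i\cdot\bar z_i$ and $\Pi=\sum_g\pi_g$. The charges in step 2 sum to $\Pi$, so Lemma~\ref{lem:bills} gives $\sum_iL_i\ge C(x)+\Pi$. Let $x^*$ attain $\opt_\eps$, and let $z^*$ attain equality for $x^*$ in Lemma~\ref{lem:bills}. Then
\begin{align*}
V(x)-C(x)&\ge\Pi+\sum_i(V_i-L_i)\\
&\ge\Pi+\sum_ir_iV_i\tag{ROI constraints}\\
&\ge\Pi+\gamma\sum_i\big((1-\eps)\,v_i\cdot z_i^*-G_i(z_i^*)-\pi\cdot z_i^*\big)\tag{Lemmas~\ref{lem:key} and~\ref{lem:pricetaking}}\\
&\ge\gamma\cdot\opt_\eps+(1-\gamma)\,\Pi .
\end{align*}
This proves the bound for $\eps\le\eps_0$, where $\gamma\le1$. A lone bidder can always bid $0$, so its pair $(r_1,\bar z_1)$ also solves $\mathcal P_1(0)$. The same calculation with $\pi$ replaced by $0$ then proves the bound for every $\eps$.

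We turn to existence. For $n=1$, submitting a solution of $\mathcal P_1(0)$ with zero bids is an equilibrium. For $n\ge2$, fix $B>\sum_{i,j}v_{i,j}$. Consider the correspondence that replaces each $(r_i,z_i)$ by the solutions of $\mathcal P_i(\pi)$, and replaces $\pi$ by the maximizers of $\sum_g\pi'_g(\sum_iz_{i,g}-1)$ subject to $0\le\pi'_g\le B$. By Lemma~\ref{lem:continuity}, it has nonempty convex values and a closed graph on a compact convex domain. Kakutani's theorem gives a fixed point.

If $\sum_iz_{i,g}>1$ at the fixed point, then $\pi_g=B$. This contradicts $\sum_i\pi\cdot z_i\le\sum_iv_i\cdot z_i<B$. If $\sum_iz_{i,g}<1$, then $\pi_g=0$.

Now let each bidder $i$ choose tier $r_i$, request $z_i$ and bid $\pi$. All requests are met, and unsold supply has price $0$. So each bidder feasibly obtains $M_i(\pi)$. A deviation cannot lower any price, because another bidder still bids $\pi$. Every feasible deviation of $i$ therefore yields a pair $(r,\bar z)$ that is feasible for $\mathcal P_i(\pi)$, and has value at most $M_i(\pi)$.
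\end{proof}

\subsection{Tiered First-Price Auctions}\label{sec:fpa}

With linear costs, tiers can also be placed on top of a standard auction. The loss is small, and the bidders need not know each other's values.

\paragraph{The mechanism.}
Each bidder $i$ chooses a tier $r_i\in[\eps,a]$. In each auction $j$, it either abstains or bids a premium $b_{i,j}\ge0$. It is admitted to that auction independently with probability $q(r_i)$. The highest admitted premium wins, with ties broken by index. The winner pays $(c_{i,j}+b_{i,j})/(1-r_i)$.

\paragraph{Analysis of the mechanism.}
Let the values follow any finitely supported joint distribution, unknown to the mechanism. After seeing its own values, each bidder chooses a tier and a distribution over bids. In an equilibrium, this choice maximizes its conditional expected value subject to its conditional ROI constraint. We do not claim that an equilibrium of this game always exists.

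\begin{theorem}\label{thm:fpa}
For linear costs and any $\eps\in(0,1)$, every equilibrium of the tiered first-price auction has expected welfare at least $(1-e^{-\gamma(\eps)})\cdot\mathbb E[\opt_\eps]$.
\end{theorem}

\begin{proof}
Let $\lambda=1-e^{-\gamma}$ and $s_{i,j}=(1-\eps)v_{i,j}-c_{i,j}$. Let $\pi_j$ be the winning premium in auction $j$, and let $D_{i,j}\le\pi_j$ be the highest admitted premium of a bidder other than $i$. Each is $0$ if there is no such premium.

Condition on the values of $i$. Let $K$ contain the pairs (expected value, expected charge before the multiplier) that $i$ could obtain if it were always admitted. This set is convex because bids may be random. Bidder $i$ solves \eqref{eq:choice} for this $K$.

Consider the bids that abstain when $s_{i,j}\le0$, and otherwise draw a premium $b$ with density $1/(\gamma(s_{i,j}-b))$ on $[0,\lambda s_{i,j}]$. In the latter case, for each fixed $D\ge0$,
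\[
\gamma\cdot\mathbb E_b\big[(s_{i,j}-b)\,\mathbf 1\{b>D\}\big]=(\lambda s_{i,j}-D)^+ .
\]
Lemma~\ref{lem:key} therefore gives $V_i-L_i\ge r_iV_i\ge\sum_j\mathbb E[(\lambda s_{i,j}-D_{i,j})^+\mid v_i]$. The charges sum to the user cost plus $\sum_j\pi_j$. So the expected welfare is at least
\[
\mathbb E\sum_j\Big(\pi_j+\sum_i(\lambda s_{i,j}-\pi_j)^+\Big)\ge\lambda\cdot\mathbb E\sum_j\max_is_{i,j}^+=\lambda\cdot\mathbb E[\opt_\eps].\qedhere
\]
\end{proof}

Since $1/(1-e^{-\gamma})\le1/\gamma+1$, the approximation factor is within an additive $1$ of that in Theorem~\ref{thm:main}.

\section{Optimality of the Guarantee}

\subsection{A Matching Bound for All Mechanisms}

We now show that no other mechanism improves on the access schedule $q$.

\begin{theorem}\label{thm:lower}
Let $\eps,\mu\in(0,1)$, and consider any mechanism for the two-auction market.
\begin{enumerate}
\item If it guarantees $\rho\cdot\opt_\eps$ for all types, then $\rho\le\gamma(\eps)$.
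\item If it guarantees $\rho\cdot\opt$ for all types with $\opt\ge\mu/(1-\mu)$, then $\rho\le a(\mu)$.
\end{enumerate}
\end{theorem}

The proof follows a chain of types. Given an option on the menu, we construct a type that can afford it but must generate more welfare. The option chosen by that type has at least as much value, which forces a lower bound on its share of the free auction. Eventually that share exceeds $1$.

\begin{lemma}\label{lem:chain}
Let $\mu\in(0,1)$ and $\rho>0$. Suppose type $(0,1/(1-\mu))$ has a feasible option with welfare $W_0>0$. Suppose also that every type $(w,v)$ with $w\ge W_0/\rho$ has a best response with welfare at least $\rho w$. Then $\rho\le a(\mu)$.
\end{lemma}

\begin{proof}
Let $a=a(\mu)$, and let $q$ be the access schedule with parameter $\mu$. Suppose $\rho>a$. Choose $\sigma\in(1,\rho/a)$, and let $Q=\sigma q$.

Call an option $(y,C,P)$ together with a number $V$ a \emph{link} if
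\[
P\le V,\qquad W:=V-C\ge W_0,\qquad y\ge Q(r),\quad\text{where }r:=W/V\in(0,1].
\]
The option in the hypothesis, together with its value to type $(0,1/(1-\mu))$, is a link. Indeed, it has $r=\mu$, and $Q(\mu)=0$. Since $y\le1$ and $Q=\sigma>1$ on $[a,1]$, every link has $r<a$. Since $C\le1$, every link also has
\begin{equation}\label{eq:bounded}
W=\frac{r}{1-r}\cdot C<\frac a{1-a}.
\end{equation}
We show that every link leads to another with $W'\ge\frac{\rho}{\sigma a}W$. Repeating this contradicts \eqref{eq:bounded}.

Fix a link, and let $T$ be the tangent to $Q$ at $r$. By \eqref{eq:ode}, $T(1)=\sigma a/r$. Consider the type
\[
w=\frac V{T(1)}=\frac W{\sigma a}\ge\frac{W_0}\rho,\qquad v=\frac{Q'(r)}{T(1)}\ge0 .
\]
Since $T(t)=T(1)-Q'(r)(1-t)$, we have
\begin{equation}\label{eq:tangent}
w\,T(t)=V\cdot\big(1-v(1-t)\big)\qquad\text{for all }t .
\end{equation}
The value of the link's option to this type is
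\[
wy+vC\ge w\,T(r)+v(1-r)V=V\ge P ,
\]
so the option is feasible. Let $(y',C',P')$ be the best response given by the hypothesis, and let $V'=wy'+vC'$. Then
\[
V'\ge P',\qquad V'\ge V,\qquad W':=V'-C'\ge\rho w=\frac{\rho}{\sigma a}\,W .
\]
Let $r'=W'/V'$. We have $wy'=V'-vC'=V'\,(1-v(1-r'))$. In particular, the last factor is nonnegative. Using $V'\ge V$, \eqref{eq:tangent} and the concavity of $Q$,
\[
wy'\ge V\cdot\big(1-v(1-r')\big)=w\,T(r')\ge w\,Q(r').
\]
So $(y',C',P')$ and $V'$ form the required link.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\rho>0$. For the first part, take any $\mu'\in(\eps,1)$. Type $(0,1/(1-\mu'))$ has $\opt_\eps>0$, and every type has $\opt_\eps\ge(1-\eps)w$. Lemma~\ref{lem:chain} gives $\rho(1-\eps)\le a(\mu')$. Now let $\mu'\downarrow\eps$.

For the second part, type $(0,1/(1-\mu))$ has $\opt=\mu/(1-\mu)$, so it generates welfare $W_0\ge\rho\mu/(1-\mu)$. Every type with $w\ge W_0/\rho$ then has $\opt\ge w\ge\mu/(1-\mu)$, and Lemma~\ref{lem:chain} applies.
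\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together prove the main result. Lemma~\ref{lem:chain} also explains the choice of benchmark.

\begin{corollary}\label{cor:frontier}
Let $\varphi:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ be continuous, convex and positively homogeneous. Suppose a mechanism guarantees welfare $\sum_j\varphi(v_{1,j},c_{1,j})$ on all one-bidder instances with linear costs. Then there is an $\eps\in(0,1)$ such that $\varphi(v,c)\le\gamma(\eps)\cdot((1-\eps)v-c)^+$ for all $v$ and $c$.
\end{corollary}

\begin{proof}
Instances with one auction show that $\varphi(v,c)=0$ for $v\le c$. So $\psi(r)=\varphi(1,1-r)$ is convex and nondecreasing on $[0,1]$, with $\psi(0)=0$. We may assume $\psi(1)>0$. Let $\eps<1$ be the largest zero of $\psi$. Lemma~\ref{lem:chain} gives $\psi(1)\le a(\mu)$ for every $\mu\in(\eps,1)$. Hence $\eps>0$ and $\psi(1)\le a(\eps)$. By convexity, $\psi(r)\le\gamma(\eps)(r-\eps)^+$, and homogeneity completes the proof.
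\end{proof}

\subsection{Consequences for the Price of Anarchy}

We return to the undiscounted optimum. An instance has \emph{margin at least $\mu$} if $\opt\ge\mu V(x^*)$ for some optimal allocation $x^*$. Its costs have \emph{degree at least $p$} if $C(tx)\le t^pC(x)$ for all allocations $x$ and all $t\in(0,1]$. For example, this holds if all $c_{i,j}$ are $0$ and $f_k(y)=y^p$.

\begin{corollary}\label{cor:poa}
Let $\eps\in(0,\eps_0]$.
\begin{enumerate}
\item On instances with margin at least $\mu\in(0,1)$, the tiered auction with resale has PoA at least $\gamma(\eps)(1-\eps/\mu)$. The best PoA of any mechanism on this class is $(1+o(1))/\ln(1/\mu)$ as $\mu\downarrow0$.
\item On instances with costs of degree at least $p>1$, the tiered auction with resale has PoA at least $\gamma(\eps)(1-\eps)^{p/(p-1)}$. The best PoA of any mechanism on this class is $(1+o(1))/\ln\frac1{p-1}$ as $p\downarrow1$.
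\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, $\opt_\eps\ge\opt-\eps V(x^*)\ge(1-\eps/\mu)\opt$. Apply Theorem~\ref{thm:main}, with $\eps=\mu/\ln(1/\mu)$ for the asymptotic claim. Conversely, user costs in the two-auction market are at most $1$. So every type with $\opt\ge\mu/(1-\mu)$ has margin at least $\mu$, and Theorem~\ref{thm:lower} bounds the PoA by $a(\mu)$.

For the second part, let $\kappa=1-1/p$ and $t=(1-\eps)^{1/(p-1)}$. For an optimal allocation $x^*$,
\[
\opt_\eps\ge(1-\eps)\,t\,V(x^*)-t^p\,C(x^*)=(1-\eps)^{1/\kappa}\cdot\opt .
\]
Apply Theorem~\ref{thm:main}, with $\eps=\kappa/\ln(1/\kappa)$ for the asymptotic claim.

Conversely, suppose a mechanism has PoA $\rho$ on this class. Consider its menu when a share $s\in[0,1]$ of the costly auction in the two-auction market costs $s^p$. Offer the same menu when the cost is $s$. Best responses do not change, and $0\le s-s^p\le\kappa$. So with linear costs, the welfare is at least $\rho\cdot\opt-\kappa$. This is at least $(\rho-\kappa/\mu)\opt$ whenever $\opt\ge\mu/(1-\mu)$. Theorem~\ref{thm:lower} gives $\rho\le a(\mu)+\kappa/\mu$. Taking $\mu=\kappa\ln^2(1/\kappa)$ completes the proof.
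\end{proof}

For example, $\eps=0.01$ gives a PoA above $1/4$ on all instances with margin at least $4\%$. For quadratic fatigue, $\eps=\eps_0$ gives a PoA of at least $(1-\eps_0)^2>0.61$, whatever the values are.

\section{Conclusion}

A seller who does not know its bidders' values can let them choose their own cost multipliers in exchange for access. With the right access schedule, this attains the best possible worst-case guarantee against $\opt_\eps$ for every $\eps\in(0,\eps_0]$.

Several questions remain. We do not know the exact guarantee for many bidders when $\eps>\eps_0$, or whether the gap between $1-e^{-\gamma}$ and $\gamma$ under incomplete information can be closed. Our bidders have no budgets. Our impossibility also does not cover a seller who publicly draws its rules at random and whose bidders must meet their ROI targets separately for each draw.

\begin{thebibliography}{99}

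\bibitem[Abrams and Schwarz(2007)]{AS07}
Abrams, Z. and Schwarz, M. (2007). Ad auction design and user experience. In \emph{WINE}, pages 529--534.

\bibitem[Aggarwal et~al.(2019)]{ABM19}
Aggarwal, G., Badanidiyuru, A., and Mehta, A. (2019). Autobidding with constraints. In \emph{WINE}, pages 17--30.

\bibitem[Arrow and Debreu(1954)]{AD54}
Arrow, K.~J. and Debreu, G. (1954). Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22(3):265--290.

\bibitem[Balseiro et~al.(2021)]{BDMMZ21}
Balseiro, S., Deng, Y., Mao, J., Mirrokni, V., and Zuo, S. (2021). Robust auction design in the auto-bidding world. In \emph{NeurIPS}, pages 17777--17788.

\bibitem[Balseiro et~al.(2017)]{BKMM17}
Balseiro, S., Kim, A., Mahdian, M., and Mirrokni, V. (2017). Budget management strategies in repeated auctions. In \emph{WWW}.

\bibitem[Bergemann et~al.(2023)]{BHM23}
Bergemann, D., Heumann, T., and Morris, S. (2023). The optimality of constant mark-up pricing. arXiv:2301.13827.

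\bibitem[Deng et~al.(2023)]{DMMZZ23}
Deng, Y., Mao, J., Mirrokni, V., Zhang, H., and Zuo, S. (2023). Autobidding auctions in the presence of user costs. In \emph{The Web Conference}, pages 3428--3435. arXiv:2302.00377.

\bibitem[Deng et~al.(2021)]{DMMZ21}
Deng, Y., Mao, J., Mirrokni, V., and Zuo, S. (2021). Towards efficient auctions in an auto-bidding world. In \emph{The Web Conference}.

\bibitem[Dubey(1982)]{Dubey82}
Dubey, P. (1982). Price-quantity strategic market games. \emph{Econometrica}, 50(1):111--126.

\bibitem[Hartline(2026)]{Hartline26}
Hartline, J. (2026). Robustness in mechanism design. arXiv:2610.01805.

\bibitem[Hurwicz(1979)]{Hurwicz79}
Hurwicz, L. (1979). Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points. \emph{Review of Economic Studies}, 46(2):217--225.

\bibitem[Liaw et~al.(2022)]{LMP22}
Liaw, C., Mehta, A., and Perlroth, A. (2022). Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630.

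\bibitem[Liu et~al.(2026)]{LSW26}
Liu, X., Shen, W., and Wang, Z. (2026). Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085.

\bibitem[Lu et~al.(2023)]{LXZ23}
Lu, P., Xu, C., and Zhang, R. (2023). Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302.

\bibitem[McKenzie(1959)]{McKenzie59}
McKenzie, L.~W. (1959). On the existence of general equilibrium for a competitive market. \emph{Econometrica}, 27(1):54--71.

\bibitem[Mehta(2022)]{Mehta22}
Mehta, A. (2022). Auction design in an auto-bidding setting: Randomization improves efficiency beyond VCG. In \emph{The Web Conference}, pages 173--181.

\bibitem[Rockafellar(1970)]{Rockafellar70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Schmeidler(1980)]{Schmeidler80}
Schmeidler, D. (1980). Walrasian analysis via strategic outcome functions. \emph{Econometrica}, 48(7):1585--1593.

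\bibitem[Syrgkanis and Tardos(2013)]{ST13}
Syrgkanis, V. and Tardos, \'E. (2013). Composable and efficient mechanisms. In \emph{STOC}, pages 211--220.

\end{thebibliography}

\end{document}
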